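\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mumin}{\mu_{\mathsf{min}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\thit}{t_{\mathsf{hit}}}
\newcommand{\tcover}{t_{\mathsf{cover}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\title{Sample Complexity of Asynchronous Q-Learning:\\ A Proof by One Drift Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
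\maketitle

\begin{abstract}
Asynchronous Q-learning estimates the optimal Q-function of a $\gamma$-discounted Markov decision process from one trajectory of a behavior policy. Li, Wei, Chi, Gu and Chen proved that, with a suitable constant learning rate and up to logarithmic factors,
\[
\frac{1}{\mumin(1-\gamma)^5\varepsilon^2}+\frac{\tmix}{\mumin(1-\gamma)}
\]
samples suffice for entrywise accuracy $\varepsilon$, where $\mumin$ is the least stationary probability of a state-action pair and $\tmix$ is the mixing time. We give a short proof of this theorem, with the same learning rate, the same logarithmic factors and explicit constants. The proof attaches a potential to each entry of the error and bounds its expected increase over a single iteration. It does not unroll the recursion, divide time into frames, count visits or use a concentration inequality for Markov chains. Apart from the Bellman equation and elementary probability, it needs only Hoeffding's lemma for one bounded random variable. The same argument gives the cover-time version of the theorem with one logarithmic factor fewer.
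\end{abstract}

\section{Introduction}

Q-learning \citep{watkins1992q} is the basic model-free method of reinforcement learning. In its \emph{asynchronous} form, it follows one trajectory generated by a behavior policy and revises only the entry of the state-action pair just visited. An analysis has to deal with three effects. Each update is noisy. The entries are refreshed at irregular times chosen by a Markov chain. Finally, the error in one entry propagates to the others.

\citet{li2022sample} showed that the Markovian sampling costs only an additive term in the sample complexity. Their proof treats the three effects separately and then recombines them through several inductions. Later analyses obtain sharper rates using further tools \citep{li2024q,peng2026q}. This leads to the question addressed here:
\begin{itemize}
\item[] \emph{Can the sample complexity of asynchronous Q-learning be read off from a single iteration?}
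\end{itemize}

\subsection{Main contributions}

We show that it can, for the main theorem of \citet[Theorem~1]{li2022sample}. We compare the error with a deterministic barrier that shrinks geometrically and reaches $\varepsilon$ at the last iteration. Relative to this barrier, an entry loses a little ground at every iteration, and recovers ground only when it is visited. The expected time until the next visit behaves in the opposite way. On average it drops by one at every iteration, and it is replenished only by a visit. In a potential built from both quantities, these changes cancel (Lemma~\ref{lem:drift}). Summing over time then shows that the barrier is unlikely to be crossed.

\paragraph{Comparisons with past proofs.}
Table~\ref{tab:proofs} lists the ingredients. The original proof has five lemmas. One of them rests on the Bernstein inequality of \citet{paulin2015} for non-reversible chains, together with his comparison between the pseudo spectral gap and the mixing time. Our proof has two lemmas, both proved in full: the drift inequality, and a standard fact about hitting times. The contribution is the proof and not the rate. Better rates are known for other learning rates, as reviewed in Section~\ref{sec:related}.

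\begin{table}[t]
\centering\small
\begin{tabular}{p{0.14\textwidth}p{0.23\textwidth}p{0.23\textwidth}p{0.27\textwidth}}
\toprule
Proof & Noise & Markovian sampling & Error propagation\\
\midrule
\citet{li2022sample} & Hoeffding's inequality along the visits to each pair & concentration of visit counts, via \citet{paulin2015} & three-term expansion, two auxiliary sequences, induction over frames\\
\midrule
\citet{peng2026q} (sharper rate) & Freedman's inequality along the visits to each pair & reversed chain and a hitting-time reversal identity & two Bellman envelopes, lifetime of a reverse-time particle\\
\midrule
This paper & Hoeffding's lemma for one step & first-step equation for a hitting time & one telescoping sum\\
\bottomrule
\end{tabular}
\caption{Ingredients of three analyses of asynchronous Q-learning with a constant learning rate.}
\label{tab:proofs}
\end{table}

\subsection{Paper organization and notation}

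Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:related} discusses earlier work. The proofs are in Sections~\ref{sec:analysis} and~\ref{sec:cover}, with the lemma on hitting times proved in Appendix~\ref{sec:markov}. Section~\ref{sec:discussion} concludes.

We write $\|\cdot\|_\infty$ for the largest absolute entry, $\ind\{\cdot\}$ for the indicator of an event, and $\ind_x$ for the indicator function of a point $x$. The total variation distance is $d_{\mathsf{TV}}(\nu,\nu'):=\frac12\sum_y|\nu(y)-\nu'(y)|$. A transition kernel $K$ acts on functions by $Kf(y):=\sum_z K(y,z)f(z)$. Logarithms are natural unless a base is shown.

\section{Models and background}
\label{sec:model}

Consider a Markov decision process with finite state space $\cS$, finite action space $\cA$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Put $\cX:=\cS\times\cA$, and let $r:\cX\to[0,1]$ be the reward function.

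\paragraph{Q-function and Bellman equation.}
The optimal Q-function $Q^\star$ takes values in $[0,\frac1{1-\gamma}]$. With $V^\star(s):=\max_a Q^\star(s,a)$, it satisfies
\begin{equation}\label{eq:bellman}
Q^\star(x)=r(x)+\gamma\sum_{s'\in\cS}P(s'\mid x)V^\star(s'),\qquad x\in\cX .
\end{equation}

\paragraph{Sample trajectory and behavior policy.}
A stationary behavior policy $\pi_{\mathsf b}$ generates the data through $a_t\sim\pi_{\mathsf b}(\cdot\mid s_t)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$, from an arbitrary start. The pairs $X_t:=(s_t,a_t)$ form a Markov chain on $\cX$, whose kernel we call $K$.

\begin{assumption}\label{ass:ergodic}
The chain $(X_t)$ is irreducible and aperiodic.
\end{assumption}

Let $\mu$ be its stationary distribution and $\mumin:=\min_x\mu(x)$. On a finite space, Assumption~\ref{ass:ergodic} is equivalent to uniform ergodicity together with $\mumin>0$, which is the setting of \citet{li2022sample}. The mixing time and the cover time are
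\begin{align*}
\tmix&:=\min\Big\{t\ge1:\ \max_{y\in\cX}d_{\mathsf{TV}}\big(K^t(y,\cdot),\mu\big)\le\tfrac14\Big\},\\
\tcover&:=\min\Big\{t\ge1:\ \min_{y\in\cX}\Prob\big(\{X_0,\dots,X_t\}=\cX\mid X_0=y\big)\ge\tfrac12\Big\}.
\end{align*}
The analysis also uses the expected hitting times, which are finite by irreducibility:
\[
h_x(y):=\E\big[\min\{t\ge0:X_t=x\}\mid X_0=y\big],\qquad \thit:=\max_{x,y\in\cX}h_x(y).
\]

\section{Asynchronous Q-learning on a single trajectory}
\label{sec:results}

\subsection{Algorithm}

Fix a learning rate $\eta\in(0,1]$ and set $Q_0=0$. With $V_t(s):=\max_aQ_t(s,a)$, the update is
\begin{equation}\label{eq:update}
Q_{t+1}(x)=
\begin{cases}
(1-\eta)Q_t(x)+\eta\big(r(x)+\gamma V_t(s_{t+1})\big), & \text{if }x=X_t,\\
Q_t(x), & \text{otherwise}.
\end{cases}
\end{equation}
Since $1+\frac{\gamma}{1-\gamma}=\frac1{1-\gamma}$, all entries of $Q_t$ and $V_t$ stay in $[0,\frac1{1-\gamma}]$.

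\subsection{Theoretical guarantees}

Throughout the paper, fix $0<\delta<1$, $0<\varepsilon\le\frac1{1-\gamma}$ and a number of iterations $T\ge2$. Abbreviate
\begin{equation}\label{eq:logs}
L:=\log\frac{|\cS||\cA|T}{\delta}\ \ge\ \log2,\qquad
L_\varepsilon:=\max\Big\{1,\ \log\frac1{(1-\gamma)^2\varepsilon}\Big\}.
\end{equation}
The following is Theorem~1 of \citet{li2022sample}, with their constants $c_0$ and $c_1$ equal to $160$ and $1/8$. It is proved in Section~\ref{sec:analysis}.

\begin{theorem}[Asynchronous Q-learning]\label{thm:main}
Suppose that
\begin{subequations}
\begin{align}
T&\ge\frac{160}{\mumin}\Big\{\frac1{(1-\gamma)^5\varepsilon^2}+\frac{\tmix}{1-\gamma}\Big\}L\,L_\varepsilon,\label{eq:T-main}\\
\eta&=\frac1{8L}\min\Big\{\frac{(1-\gamma)^4\varepsilon^2}{\gamma^2},\ \frac1{\tmix}\Big\}.\label{eq:eta-main}
\end{align}
\end{subequations}
Then $\|Q_T-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$.
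\end{theorem}

\begin{remark}[Vanishing logarithms]
The original statement omits the maximum with $1$ in $L_\varepsilon$. This affects only the value of $c_0$ as long as the logarithm is bounded away from zero; for instance, it is at least $\log2$ if $\gamma\ge\frac12$ or $\varepsilon\le\frac12$. The logarithm approaches zero only when $\gamma\to0$ and $\varepsilon\to1$, and there the maximum is necessary. Indeed, take one state, three uniformly sampled actions, $r\equiv1$, $\delta=\frac12$ and any $\varepsilon<\frac1{1-\gamma}$. Without the maximum, $T=2$ eventually satisfies \eqref{eq:T-main}, whatever the constant. But some action is then never tried, and its error is $\frac1{1-\gamma}>\varepsilon$. Similarly, $T\ge2$ follows from \eqref{eq:T-main} unless $|\cS||\cA|=1$, where it prevents $L\to0$ and $\eta\to\infty$.
\end{remark}

The argument also gives a guarantee in terms of the cover time, proved in Section~\ref{sec:cover}. Theorem~2 of \citet{li2022sample} has $L^2$ in place of $L$ in the sample size.

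\begin{theorem}\label{thm:cover}
The conclusion of Theorem~\ref{thm:main} also holds if
\begin{equation}\label{eq:cover}
T\ge\frac{480\,\tcover}{(1-\gamma)^5\varepsilon^2}\,L\,L_\varepsilon
\qquad\text{and}\qquad
\eta=\frac1{8L}\min\Big\{\frac{(1-\gamma)^4\varepsilon^2}{\gamma^2},\ 1\Big\}.
\end{equation}
\end{theorem}

Taking $|\cA|=1$ turns both theorems into guarantees for temporal difference (TD) learning.

\section{Related works}
\label{sec:related}

\paragraph{Finite-sample guarantees for asynchronous Q-learning.}
Bounds preceding Theorem~\ref{thm:main} are due to \citet{even2003learning}, \citet{beck2012error} and \citet{qu2020finite}. Afterwards, \citet{li2024q} lowered the factor $(1-\gamma)^{-5}$ to $(1-\gamma)^{-4}$ by a variance-sensitive analysis with a different learning rate; see also the monograph of \citet{chen2026foundations}. For $\varepsilon\le1$, \citet{peng2026q} keeps this quartic term and reduces the second term to the largest hitting time of the reversed chain, building on an analysis of TD learning \citep{peng2026td}. That work is the closest to ours in its use of hitting times. It already allows periodic chains and learning rates that do not involve $\tmix$. It uses a hitting-time potential in reverse time to bound the initialization error, and bounds the noise separately. Our potential runs forward in time and handles both together.

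\paragraph{Origins of the ideas used here.}
Confining the iterates to shrinking boxes goes back to the convergence proof of \citet{tsitsiklis1994}, and was made quantitative, epoch by epoch, by \citet{even2003learning}. Deriving tail bounds from an exponential drift inequality with an additive constant is the method of \citet{hajek1982}. Exponential supermartingales were applied to contractive stochastic approximation by \citet{chen2025concentration}; for further concentration results, see \citet{qian2024} and \citet{chandak2026}. Correcting for Markovian noise with a solution of Poisson's equation, of which $h_x$ is an example, is classical \citep{benveniste1990,kushner2003}. It has been used for Q-learning by \citet{chandak2022} and \citet{haque2024}, among others. Lemma~\ref{lem:hit} is standard Markov chain theory \citep[see, e.g.,][]{levin2017}. What we add is the particular potential \eqref{eq:potential}, and the observation that its one-step drift yields all of Theorem~\ref{thm:main}. We are not aware of an earlier proof of this form.

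\section{Analysis of asynchronous Q-learning}
\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. Write $\Delta_t:=Q_t-Q^\star$ and $\E_t[\,\cdot\,]:=\E[\,\cdot\mid X_0,\dots,X_t]$, and note that $Q_t$ is determined by $X_0,\dots,X_t$. We use Hoeffding's lemma \citep{hoeffding1963}: if a random variable $Y$ takes values in an interval of length $w$, then
\begin{equation}\label{eq:hoeffding}
\E\,e^{\lambda Y}\le\exp\big(\lambda\,\E Y+\lambda^2w^2/8\big)\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
All we need to know about the chain is the next lemma, whose short proof is in Appendix~\ref{sec:markov}.

\begin{lemma}\label{lem:hit}
For every $x\in\cX$, one has $Kh_x=h_x-1+\ind_x/\mu(x)$. Moreover, $\thit\le2\tmix/\mumin$.
\end{lemma}

\subsection{Error decay under a constant learning rate}

The central result says that the error stays below a geometrically shrinking barrier.

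\begin{theorem}\label{thm:barrier}
Suppose that $0<\eta\le\min\big\{1,\frac{(1-\gamma)^4\varepsilon^2}{8\gamma^2L}\big\}$, and define $\rho$ by
\begin{equation}\label{eq:rho}
\frac1\rho:=\frac8{1-\gamma}\max\Big\{\frac1{\eta\mumin},\ 4L\,\thit\Big\}.
\end{equation}
If $T\ge\frac1\rho\log_2\frac2{(1-\gamma)\varepsilon}$, then with probability at least $1-\delta$,
\[
\|\Delta_t\|_\infty\le b_t:=\varepsilon(1+\rho)^{T-t}\qquad\text{for all }0\le t\le T .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:barrier}}

\subsubsection{The potential and its drift}

Set $\lambda:=\frac{16L}{1-\gamma}$. The two terms in \eqref{eq:rho} and the upper bound on $\eta$ give, respectively,
\begin{equation}\label{eq:params}
\text{(a)}\ \ \frac{2\rho}{\mumin}\le\frac{\eta(1-\gamma)}4,\qquad
\text{(b)}\ \ 2\lambda\rho\,\thit\le1,\qquad
\text{(c)}\ \ \frac\lambda8\Big(\frac{\eta\gamma}{(1-\gamma)\varepsilon}\Big)^2\le\frac{\eta(1-\gamma)}4 .
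\end{equation}
Fix a pair $x\in\cX$ and a sign $\sigma\in\{-1,1\}$. Define
\begin{equation}\label{eq:potential}
Z_t:=\frac{\sigma\Delta_t(x)}{b_t}-\frac{1+\gamma}2,\qquad
W_t:=1+2\lambda\rho\,h_x(X_t),\qquad
\Phi_t:=\sqrt{W_t\,e^{\lambda Z_t}} .
\end{equation}
Thus $Z_t$ measures the error at $x$ relative to the barrier, and the weight $W_t$ is large when the trajectory is far from $x$. By (\ref{eq:params}b), we have $1\le W_t\le2$.

\begin{lemma}[Drift inequality]\label{lem:drift}
Let $0\le t<T$. On the event $\{\|\Delta_t\|_\infty\le b_t\}$, one has $\E_t\Phi_{t+1}\le\Phi_t+\sqrt2$.
\end{lemma}

\begin{proof}
Put $I_t:=\ind\{X_t=x\}$. We bound the two factors of $\Phi_{t+1}^2$ in turn.

\medskip\noindent\emph{The error.} The update \eqref{eq:update} reads
\begin{equation}\label{eq:one-step}
\Delta_{t+1}(x)=(1-\eta I_t)\Delta_t(x)+\eta I_t\big[r(x)+\gamma V_t(s_{t+1})-Q^\star(x)\big].
\end{equation}
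Condition on $X_0,\dots,X_t$. The square bracket ranges over an interval of length $\frac\gamma{1-\gamma}$. If $I_t=1$, then by \eqref{eq:bellman} its mean is $\gamma\sum_{s'}P(s'\mid x)\big(V_t(s')-V^\star(s')\big)$, which is at most $\gamma\|\Delta_t\|_\infty\le\gamma b_t$ in absolute value. Since $b_t=(1+\rho)b_{t+1}$, it follows that
\[
\E_t\frac{\sigma\Delta_{t+1}(x)}{b_{t+1}}\le(1+\rho)\Big\{(1-\eta I_t)\frac{\sigma\Delta_t(x)}{b_t}+\eta I_t\gamma\Big\}.
\]
The expression in braces is at most $1$, so the factor $1+\rho$ adds at most $\rho$ to it. Subtracting $\frac{1+\gamma}2$ from both sides gives
\[
\E_tZ_{t+1}\le(1-\eta I_t)Z_t+\rho-\frac{\eta(1-\gamma)}2I_t .
\]
Because $b_{t+1}\ge\varepsilon$, the variable $Z_{t+1}$ conditionally ranges over an interval of length at most $\frac{\eta\gamma}{(1-\gamma)\varepsilon}I_t$. Hence \eqref{eq:hoeffding} and (\ref{eq:params}c) yield
\begin{equation}\label{eq:error-factor}
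\E_t\,e^{\lambda Z_{t+1}}\le e^{\lambda(1-\eta I_t)Z_t}\,\exp\Big(\lambda\rho-\frac{\lambda\eta(1-\gamma)}4I_t\Big).
\end{equation}

\medskip\noindent\emph{The weight.} We apply Lemma~\ref{lem:hit}, then $1\le W_t\le2$, and then (\ref{eq:params}a) with $1+u\le e^u$:
\begin{align}
\E_tW_{t+1}&=W_t-2\lambda\rho+\frac{2\lambda\rho}{\mu(x)}I_t
\ \le\ W_t\Big(1-\lambda\rho+\frac{2\lambda\rho}{\mumin}I_t\Big)\notag\\
&\le W_t\,\exp\Big(-\lambda\rho+\frac{\lambda\eta(1-\gamma)}4I_t\Big).\label{eq:weight-factor}
\end{align}

\medskip\noindent\emph{Cancellation.} The last factors of \eqref{eq:error-factor} and \eqref{eq:weight-factor} are reciprocal. The Cauchy--Schwarz inequality, which requires no independence between $W_{t+1}$ and $Z_{t+1}$, therefore gives
\[
\big(\E_t\Phi_{t+1}\big)^2\le\E_tW_{t+1}\cdot\E_t\,e^{\lambda Z_{t+1}}\le W_t\,e^{\lambda(1-\eta I_t)Z_t}.
\]
The right-hand side is at most $\Phi_t^2$ if $Z_t\ge0$, and at most $2$ if $Z_t<0$.
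\end{proof}

\subsubsection{Stopping at the first crossing}

Let $\tau$ be the first $t\in\{0,\dots,T\}$ with $\|\Delta_t\|_\infty>b_t$, and let $\tau=\infty$ if there is none. We must show that $\Prob(\tau\le T)\le\delta$.

Since $0<\rho\le1$, we have $1+\rho\ge2^\rho$. The assumption on $T$ then gives $b_0\ge\frac2{1-\gamma}\ge2\|\Delta_0\|_\infty$, so $Z_0\le0$ and $\Phi_0\le\sqrt2$. The event $\{\tau>t\}$ is determined by $X_0,\dots,X_t$, and Lemma~\ref{lem:drift} applies on it. Consequently,
\[
\E\,\Phi_{\min\{\tau,T\}}=\E\,\Phi_0+\sum_{t=0}^{T-1}\E\Big[\ind\{\tau>t\}\big(\E_t\Phi_{t+1}-\Phi_t\big)\Big]\le\sqrt2\,(T+1).
\]
If $\tau\le T$, then at least one of the $2|\cS||\cA|$ choices of $(x,\sigma)$ has $Z_\tau>\frac{1-\gamma}2$, and hence $\Phi_\tau>e^{\lambda(1-\gamma)/4}=e^{4L}$. By \eqref{eq:logs}, $e^{4L}\ge8e^L=8|\cS||\cA|T/\delta$. Markov's inequality and a union bound over $(x,\sigma)$ now give
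\[
\Prob(\tau\le T)\le\frac{2|\cS||\cA|\cdot\sqrt2\,(T+1)}{8|\cS||\cA|T}\,\delta\le\delta .
\]
This proves Theorem~\ref{thm:barrier}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The learning rate \eqref{eq:eta-main} is admissible in Theorem~\ref{thm:barrier}, because $\tmix\ge1$ and $8L\ge1$. Inserting it in \eqref{eq:rho}, together with $\thit\le2\tmix/\mumin$ from Lemma~\ref{lem:hit}, gives
\[
\frac1\rho\le\frac{64L}{\mumin}\max\Big\{\frac1{(1-\gamma)^5\varepsilon^2},\ \frac{\tmix}{1-\gamma}\Big\}.
\]
In addition,
\begin{equation}\label{eq:log-bound}
\log_2\frac2{(1-\gamma)\varepsilon}\le1+\frac{L_\varepsilon}{\log2}\le\frac52L_\varepsilon .
\end{equation}
So \eqref{eq:T-main} implies the condition on $T$ in Theorem~\ref{thm:barrier}. Since $b_T=\varepsilon$, the proof is complete. \qed

\begin{remark}
The rate $\rho$ is non-decreasing in $\eta$. Hence the sample size \eqref{eq:T-main} also suffices for the learning rate in \eqref{eq:cover}, which involves no parameter of the chain. Moreover, the proof of Theorem~\ref{thm:barrier} does not use aperiodicity, and it allows any fixed $Q_0$ with entries in $[0,\frac1{1-\gamma}]$.
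\end{remark}

\section{Cover-time-based analysis (proof of Theorem~\ref{thm:cover})}
\label{sec:cover}

From any start, the chain reaches a given pair within $\tcover$ steps with probability at least $\frac12$. By the Markov property, it fails to do so within $k\tcover$ steps with probability at most $2^{-k}$. Summing over $k\ge0$ gives $\thit\le2\tcover$. Next, evaluating the identity of Lemma~\ref{lem:hit} at $x$ shows that
\[
\frac1{\mu(x)}=1+Kh_x(x)\le1+\thit\le3\tcover .
\]
The learning rate in \eqref{eq:cover} is admissible in Theorem~\ref{thm:barrier}. Since $(1-\gamma)^4\varepsilon^2\le1$, it satisfies $\frac1\eta\le\frac{8L}{(1-\gamma)^4\varepsilon^2}$. Therefore
\[
\frac1\rho\le\frac8{1-\gamma}\max\Big\{\frac{24L\,\tcover}{(1-\gamma)^4\varepsilon^2},\ 8L\,\tcover\Big\}=\frac{192L\,\tcover}{(1-\gamma)^5\varepsilon^2}.
\]
By \eqref{eq:log-bound}, the sample size in \eqref{eq:cover} meets the condition of Theorem~\ref{thm:barrier}, and the claim follows. \qed

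\section{Discussion}
\label{sec:discussion}

The mixing-time and cover-time guarantees of \citet{li2022sample} both follow from one drift inequality. The proof also shows why the mixing time enters additively. The noise constrains only $\eta$, through (\ref{eq:params}c). The memory of the chain constrains only $\rho$, through (\ref{eq:params}b), whose sole purpose is to keep the weight $W_t$ between $1$ and $2$.

Our argument bounds the noise by its range and uses the same barrier for every entry, so it does not reach the $(1-\gamma)^{-4}$ rate of \citet{li2024q} and \citet{peng2026q}. We leave open whether a barrier adapted to the variance of each entry gives an equally short proof of that rate. The adaptive learning rates and the variance-reduced algorithm of \citet{li2022sample} are not treated here.

\appendix

\section{Preliminaries on Markov chains (proof of Lemma~\ref{lem:hit})}
\label{sec:markov}

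Fix $x\in\cX$ and write $h:=h_x$. For $y\ne x$, conditioning on the first step gives $h(y)=1+Kh(y)$. Thus the function $Kh-h+1$ vanishes off $x$. Its mean under $\mu$ is $1$ by stationarity, so it equals $\ind_x/\mu(x)$. This is the first claim.

Let $m:=\tmix$. Applying $K^k$ to this identity and summing over $0\le k<m$ gives
\[
h=K^mh+m-\frac g{\mu(x)},\qquad\text{where }\ 0\le g:=\sum_{k=0}^{m-1}K^k\ind_x\le m .
\]
Any two rows of $K^m$ are within total variation distance $\frac12$, and $h$ takes values in $[0,\|h\|_\infty]$. Since $h(x)=0$, every $y\in\cX$ satisfies
\[
h(y)=h(y)-h(x)=K^mh(y)-K^mh(x)+\frac{g(x)-g(y)}{\mu(x)}\le\frac12\|h\|_\infty+\frac m{\mu(x)} .
\]
Maximizing over $y$ yields $\|h\|_\infty\le2m/\mu(x)$, which proves the second claim. \qed

\end{document}
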